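# Size-Independent Convergence Rate of Distributed Consensus on Graphs of Subexponential Growth Through Sign-Dependent Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a consensus protocol in which each agent gives weight $c$ to neighbors whose states exceed its own, a smaller weight $a>0$ to the others, and weight at least $1/2$ to itself. The protocol uses no positions, compass, leader or memory. We prove that on connected graphs of bounded degree its convergence rate is bounded away from zero, uniformly in the number of agents, whenever $c/a$ exceeds the exponential growth rate of balls. In particular, any amount of asymmetry suffices on geometric graphs of bounded density and range, whatever their shape. For classes closed under taking connected subgraphs the growth condition is also necessary, both for this protocol and for centrally designed fixed weights with the same bound on asymmetry. Under volume doubling and a Poincaré inequality, the ratio $c/a=1+\varepsilon\le2$ gives a rate of order at least $\varepsilon^2$. This is the best order that fixed weights with that ratio can attain on large graphs of this kind. The protocol is nonlinear and does not compute the average.

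## I. Introduction

In a consensus protocol, the agents of a network repeatedly combine their states with those of their neighbors until all states agree. Such protocols underlie many algorithms for estimation, rendezvous and formation control [1], [2]. Their usefulness in a large network depends on the convergence rate.

For symmetric weights the best rate can be found by convex optimization [3]. On an $n$-dimensional lattice with $N$ nodes, however, even the best rate is $O(N^{-2/n})$ [4]. Smooth nonlinear averaging rules without memory are equally slow on a line [5]. With memory and a known bound on $N$, the convergence time can be made linear in that bound [6]. If the limit need only be close to the average, a centralized reweighting gives a rate of order $\mathrm{diam}^{-2}$ [7]. All these rates vanish as the network grows. Max-consensus and discontinuous protocols [8] converge in finite time, but their effective weights are not confined to a fixed positive range.

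Hao and Barooah [9] showed that on a lattice an arbitrarily small asymmetry along each axis makes the rate independent of $N$. They proposed a decentralized extension to geometric graphs, in which weights depend on the angular positions of neighbors, and supported it by simulations. They asked for which graphs their design has a size-independent rate.

That design needs a common compass. It also fails on some very simple graphs, as does every fixed deterministic local design (Proposition 1). We therefore address the question with the design left free: on which graphs can a given amount of asymmetry produce a size-independent rate, and can the agents find suitable weights locally?

In this paper the direction of the asymmetry is taken from the states. Each agent gives weight $c$ to larger neighbors and weight $a<c$ to the others. We call this the *sign rule*. For fixed, connected, undirected graphs of degree at most $\Delta$, with $0<a<c\le1/(2\Delta)$, we prove the following.

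1. If $c/a$ exceeds the growth rate of a class of graphs, the sign rule has a size-independent rate on that class. It reduces disagreement by a factor $\xi$ in $O(\mathrm{diam}+\log(1/\xi))$ steps (Theorem 2).
2. If the class is closed under taking connected subgraphs, this condition is necessary. It is also necessary for arbitrary fixed weights with $W_{ij}\le(c/a)W_{ji}$ (Theorem 3). On such a class, one local rule is thus scalable whenever any centralized fixed design with the same asymmetry is.
3. Under the same growth condition, running the rule on random auxiliary states yields time-varying weights for a *linear* protocol with a size-independent rate (Theorem 4).
4. Under volume doubling and a Poincaré inequality, the ratio $c/a=1+\varepsilon\le2$ gives a rate of order at least $\varepsilon^2$ (Theorem 5). No fixed weights with this asymmetry have a better order as $N\to\infty$ (Proposition 2).

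The sign rule is an upper transition operator of an imprecise Markov chain, or equivalently a form of undiscounted value iteration. Its convergence on each fixed graph is known [10], [11]. The usual ergodicity coefficient gives a rate that is exponentially small in the diameter, and comparison with a good linear design improves this only to order $1/\mathrm{diam}$. One difficulty is that the weight matrices used by the rule can have exponentially small spectral gaps, for example when the state has two distant peaks.

The continuum analog is $u_t=\nabla^2u+\varepsilon|\nabla u|$. Its large time behavior has been studied with Neumann [12] and Dirichlet [13] conditions, and [13] shows that the gradient term changes the decay rate. For $|\nabla u|^p$ with $p>1$ the Neumann rate is that of the heat equation [14]. We know of no earlier bound for the sign rule that is uniform over graphs of arbitrary size and shape.

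Some ingredients are classical. Walks biased toward a target node appear in [15], [16], and thresholds comparing bias with growth on trees go back to Lyons [17]. The new ingredient is a Lyapunov function built from the states at two different times. It is in the spirit of the estimates on time derivatives due to Bénilan and Crandall [18] and to Li and Yau [19].

Section II states the problem. Section III treats general graphs, and Section IV gives the sharper rate on lattice-like graphs. Section V concludes. Proofs are in the appendix.

## II. Problem statement

The network is a connected undirected graph $\mathbf G=(\mathbf V,\mathbf E)$ with $N\ge2$ nodes and degrees at most $\Delta$. We write $\mathcal N_i$ for the neighbors of $i$, $d(i,j)$ for graph distance, $D$ for the diameter, and $B(i,r)=\{j:d(i,j)\le r\}$. Inequalities between vectors are entrywise, and $\operatorname{osc}x=\max_ix_i-\min_ix_i$.

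Fix $0<a<c\le1/(2\Delta)$ and let $\gamma=c/a$. The *sign rule* is the iteration $x(k+1)=Tx(k)$ with
$$
(Tx)_i=x_i+\sum_{j\in\mathcal N_i}W_{ij}(x)\,(x_j-x_i),\qquad
W_{ij}(x)=\begin{cases}c,&x_j>x_i,\\ a,&x_j\le x_i.\end{cases}\tag{1}
$$
Let $\mathcal W$ be the set of stochastic matrices whose off-diagonal entries lie in $[a,c]$ on edges and vanish elsewhere. Their diagonal entries are at least $1/2$. The weights in (1) define a matrix $W(x)\in\mathcal W$ with $Tx=W(x)x$.

Each term of the sum in (1) has the form $\max(at,ct)$, a function whose difference quotients lie in $[a,c]$. Hence
$$
Tx\ge Wx\quad\text{for all }W\in\mathcal W,\tag{2}
$$
$$
Tu-Tv=W\cdot(u-v)\quad\text{for some }W\in\mathcal W\text{ depending on }u,v.\tag{3}
$$

**Definition 1.** A *monotone protocol* is an order-preserving map $T:\mathbb R^N\to\mathbb R^N$ with $T(\alpha x+\beta\mathbf 1)=\alpha Tx+\beta\mathbf 1$ for all $\alpha\ge0$ and $\beta\in\mathbb R$. It is *lazy* if $2T-I$ is also order-preserving. Its *convergence rate* is
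$$
R(T)=1-\limsup_{k\to\infty}\ \sup_{\operatorname{osc}x\le1}\big(\operatorname{osc}T^kx\big)^{1/k}.
$$

By (3), the sign rule is a lazy monotone protocol. For a stochastic matrix, $R$ is one minus the second largest eigenvalue modulus, which is the rate used in [9].

**Definition 2.** A *fixed design with asymmetry at most $\gamma$* is a stochastic matrix $W$, supported on the edges and the diagonal, with $W_{ij}\le\gamma W_{ji}$ for all $i,j$.

Such a design may depend on the whole graph, and it need not belong to $\mathcal W$.

**Definition 3.** For a class $\mathcal G$ of graphs, let $\operatorname{vol}(r)$ be the largest size of a ball of radius $r$ in any of its members. The *growth rate* of $\mathcal G$ is
$$
\operatorname{gr}(\mathcal G)=\lim_{r\to\infty}\operatorname{vol}(r)^{1/r}.
$$
The class has *subexponential growth* if $\operatorname{gr}(\mathcal G)=1$.

The limit exists because $\operatorname{vol}$ is submultiplicative. For a single graph we use
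$$
Z=\max_i\sum_j\gamma^{-d(i,j)}.\tag{4}
$$
If $\gamma>\operatorname{gr}(\mathcal G)$, then $Z\le\sum_{r\ge0}\operatorname{vol}(r)\gamma^{-r}$ is bounded over $\mathcal G$.

The next proposition explains why we let the weights depend on the states.

**Proposition 1.** *Suppose a deterministic rule assigns fixed positive edge weights on subgraphs of $\mathbb Z^2$, and that row $i$ of the resulting stochastic matrix depends only on the drawing of $B(i,r)$ relative to $i$, for some integer $r\ge1$. Then for every $\ell\ge2r$ there is a path in $\mathbb Z^2$ with $2\ell+3$ nodes on which $R\le2/(\ell-2r+1)$.*

## III. Fast consensus on general graphs

We first establish a result for general monotone protocols and then apply it to the sign rule.

### A. A Lyapunov function for monotone protocols

Let $x(k+1)=Tx(k)$. Fix an integer $\tau\ge1$ and $\eta\in(0,1/4]$. For $s\in[0,1]$ define
$$
\theta_s=\eta(1+s),\qquad z^s(k)=x(k+\tau)-(1-\theta_s)\,x(k),
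$$
$$
\Psi(k)=\max_{s\in[0,1]}\ \max_i\ s(1-s)\,z^s_i(k)\ \ge0.\tag{5}
$$
For $s\in(0,1)$ put
$$
f(s)=\frac1{s(1-s)},\qquad m_s(k)=\Psi(k)f(s),\qquad b_s(k)=\frac{m_s(k)}{\theta_s}.
$$
Then $z^s(k)\le m_s(k)\mathbf 1$, that is,
$$
x(k+\tau)\le(1-\theta_s)\,x(k)+\theta_s\,b_s(k)\mathbf 1.\tag{6}
$$

**Lemma 1.** *Let $T$ be a monotone protocol and $\kappa=(\eta/60)^2$. Then $\Psi$ is nonincreasing. Moreover, suppose $\Psi(k)>0$, $s\in(0,1)$, and a node $j$ satisfies*
$$
z^s_j(k)\ge(1-\kappa)m_s(k),\qquad z^s_j(k+\tau)\ge(1-\kappa)m_s(k).
$$
*Then $x_j(k)>b_s(k)/2$.*

The inequalities (6) confine the points $(x_i(k),x_i(k+\tau))$ to a convex region of the plane with curved boundary. Two successive points of one node can lie near the same supporting line only if they lie near the same boundary point. The state of that node then hardly moves, which forces it to be close to $b_s(k)$. The hypothesis of the next theorem excludes this, so $\Psi$ must decrease at every step.

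**Theorem 1.** *Let $T$ be a lazy monotone protocol and let $\lambda,p\in(0,1)$. Suppose that for every node $o$ there is a stochastic matrix $W^o$, with a stationary distribution $\pi^o\ge p\mathbf 1^{\mathsf T}$, such that*

- *$Tx\ge W^ox$ for all $x$;*
- *for the Markov chain $W^o$ started from $\pi^o$, the first time $H\ge0$ at which it visits $o$ satisfies $\Pr(H\ge k)\le(1-\lambda)^k$ for all $k\ge0$.*

*Then every trajectory converges to a consensus value $\bar x$, and*
$$
\|x(k)-\bar x\mathbf 1\|_\infty\le\frac{11}{\lambda p}\Big(1-\frac{\lambda^2}{340^2}\Big)^k\operatorname{osc}x(0).
$$

**Remark 1.** Theorem 1 assumes neither convexity of $T$ nor reversibility of $W^o$. The power $\lambda^2$ cannot be improved in this generality. The lazy walk on a directed cycle satisfies the hypothesis with $\lambda=1/(2N)$ and has rate $1-\cos(\pi/N)$.

### B. Size-independent rate of the sign rule

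For a node $o$, let $W^o\in\mathcal W$ be the matrix in which $i$ gives a neighbor $j$ the weight $c$ if $d(o,j)\le d(o,i)$, and the weight $a$ otherwise. It is reversible with respect to
$$
\pi^o_i=\frac{\gamma^{-d(o,i)}}{\sum_j\gamma^{-d(o,j)}}\ \ge\ \frac{\gamma^{-D}}Z.\tag{7}
$$
These matrices are used only in the analysis.

**Lemma 2.** *With $\lambda=(c/Z)^2$, the matrix $W^o$ satisfies the hitting time condition of Theorem 1, and $R(W^o)\ge\lambda$.*

Theorem 1, Lemma 2, (2) and (7) together give the main result.

**Theorem 2.** *On every connected graph with degrees at most $\Delta$, the sign rule with $0<a<c\le1/(2\Delta)$ reaches a consensus value $\bar x$, and*
$$
\|x(k)-\bar x\mathbf 1\|_\infty\le\frac{11Z^3}{c^2}\,\gamma^{D}(1-\delta)^k\operatorname{osc}x(0),\qquad\delta=\frac{(c/Z)^4}{340^2}.\tag{8}
$$
*In particular, $R(T)$ is bounded away from zero on every class of such graphs with $\operatorname{gr}(\mathcal G)<\gamma$.*

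On such a class, disagreement is reduced by a factor $\xi$ within $O(D+\log(1/\xi))$ steps. No nearest-neighbor protocol can avoid the term $D$.

**Corollary 1.** *Consider the connected graphs whose nodes lie in $\mathbb R^n$, with at most $m$ nodes in each unit cube and edges of length at most $1$. Take $\Delta=3^nm$. For any $0<a<c\le1/(2\Delta)$, the rate of the sign rule on these graphs is at least a positive constant depending only on $n,m,a,c$.*

This follows from $\operatorname{vol}(r)\le m(2r+1)^n$.

**Remark 2.** Corollary 1 places no restriction on holes, bottlenecks or the shape of the region. It continues to hold after any removal of nodes and links that leaves the graph connected. It does not give a constant for the random graphs simulated in [9], whose local density is unbounded. For the random geometric graphs of [9] one has $m=O(\log N)$ with high probability. With $\gamma$ fixed and $c=1/(2\Delta)$, (8) then gives a rate of order at least $(\log N)^{-8}$ on each component.

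The steady-state value is a soft maximum of the initial states. The proof shows that
$$
\max_o\pi^ox(0)\le\bar x\le\max_ix_i(0).
$$
As with the design of [9], it is in general not the average.

### C. The growth threshold

The next theorem characterizes scalability for classes that are stable under node and link failures.

**Theorem 3.** *Let $\mathcal G$ be a class of connected graphs with degrees at most $\Delta$, closed under taking connected subgraphs with at least two nodes. Fix $0<a<c\le1/(2\Delta)$ and $\gamma=c/a$. The following are equivalent.*

1. *$\gamma>\operatorname{gr}(\mathcal G)$.*
2. *The rate of the sign rule is bounded away from zero on $\mathcal G$.*
3. *There is $R_0>0$ such that every graph in $\mathcal G$ has a fixed design with asymmetry at most $\gamma$ and rate at least $R_0$.*

**Remark 3.** For such classes, every amount of asymmetry gives a size-independent rate if and only if the growth is subexponential. The critical case $\gamma=\operatorname{gr}(\mathcal G)$ is not scalable. Closure under subgraphs is needed for necessity: expanders grow exponentially and have a size-independent rate even with symmetric weights.

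### D. A linear protocol

In applications such as rendezvous, one may want the update to be linear in the data. Let each agent draw an auxiliary state $u_i(0)$ independently and uniformly from $[0,1]$, and run
$$
u(k+1)=Tu(k),\qquad x(k+1)=W(u(k))\,x(k).\tag{9}
$$
Then $x(k)=\Phi(k)x(0)$, where $\Phi(k)=W(u(k-1))\cdots W(u(0))$ does not depend on $x(0)$.

**Theorem 4.** *Suppose every trajectory of the sign rule satisfies $\|u(k)-\bar u\mathbf 1\|_\infty\le\Lambda\rho^k\operatorname{osc}u(0)$ with $\rho<1$, as in (8). Then there is a random probability row vector $\pi$ such that*
$$
\mathbb E\sum_{i,j}|\Phi_{ij}(k)-\pi_j|\le7N^2\sqrt\Lambda\,\rho^{k/2}.
$$
*Consequently, with probability one, (9) reaches consensus for all $x(0)$ with asymptotic rate at least $1-\sqrt\rho$.*

## IV. Fast consensus on lattice-like graphs

### A. Rate for small asymmetry

The constant $\delta$ in (8) is very small when $\gamma$ is close to $1$. We now obtain the right order on graphs that resemble lattices. In this section
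$$
a=\frac1{4\Delta},\qquad c=(1+\varepsilon)a,\qquad0<\varepsilon\le1,\qquad r=\lceil1/\varepsilon\rceil,\qquad\tau=r^2.\tag{10}
$$

**Definition 4.** A graph is *lattice-like with constant $C_0$* if, for all nodes $i$, all $t>0$ and all $g\in\mathbb R^N$,
$$
|B(i,2t)|\le C_0|B(i,t)|,
$$
$$
\sum_{j\in B(i,t)}\big(g_j-\operatorname{avg}_{B(i,t)}g\big)^2\le C_0t^2\sum_{\{j,l\}\in\mathbf E,\ j,l\in B(i,2t)}(g_j-g_l)^2.
$$

These conditions are volume doubling and the Poincaré inequality. Lattices of a given dimension satisfy them uniformly in their side lengths. So do bounded-degree graphs that are uniformly roughly isometric to such lattices [20].

In this section and its proofs, $C$ denotes positive constants that depend only on $C_0$ and $\Delta$. Let $P$ be the symmetric stochastic matrix with weight $a$ on every edge. We use Delmotte's lower bound [21]: on a lattice-like graph,
$$
(P^k)_{ij}\ge\frac{\exp(-Cd(i,j)^2/k)}{C\,|B(i,\sqrt k)|}\qquad\text{whenever }k\ge\max\{1,d(i,j)\}.\tag{11}
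$$
This is usually stated for infinite graphs. The finite case follows by applying it to $\mathbf G\times\mathbb Z$ and summing over the second coordinate.

**Lemma 3.** *Let $\mathbf G$ be lattice-like, $k\in\{\tau,2\tau\}$, $W_1,\dots,W_k\in\mathcal W$ and $g\ge0$. For every node $o$, at least three quarters of the nodes $j\in B(o,r)$ satisfy*
$$
g_j\le C\,(W_k\cdots W_1g)_o.
$$

**Lemma 4.** *Let $\mathbf G$ be lattice-like. Then $Z\le C\varepsilon^{-C}$. For every node $o$ we have $R(W^o)\ge1/(C\tau)$, and $\pi^o_j\ge1/(C|B(o,r)|)$ for $j\in B(o,r)$.*

These lemmas let us repeat the proof of Theorem 1 with balls of radius $r$ in place of single nodes.

**Theorem 5.** *On a lattice-like graph, the sign rule with the weights (10) satisfies*
$$
\|x(k)-\bar x\mathbf 1\|_\infty\le C\varepsilon^{-C}\exp\!\big(\varepsilon D-\varepsilon^2k/C\big)\operatorname{osc}x(0).
$$
*In particular, $R(T)\ge\varepsilon^2/C$.*

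### B. Comparison with fixed weights

Consider a lattice with first side $N_1$. The one-dimensional design of [9, Lemma 1] has second eigenvalue
$$
1-a-c+2\sqrt{ac}\cos(\pi/N_1).
$$
As for any birth and death chain, the corresponding eigenvector can be chosen increasing. Extend it as a constant in the other coordinates. The sign rule acts on this vector exactly as that design does, so
$$
R(T)\le(\sqrt c-\sqrt a)^2+O(N_1^{-2}).
$$
The order $\varepsilon^2$ in Theorem 5 is therefore exact on large lattices. The next proposition shows that no fixed design has a better order.

**Proposition 2.** *Consider graphs from a class of subexponential growth with $N\to\infty$, each carrying a fixed design $W$ with asymmetry at most $\gamma=1+\varepsilon$. Then*
$$
\limsup_{N\to\infty}R(W)\le1-\frac{2\sqrt\gamma}{1+\gamma}\le\frac{\varepsilon^2}8.
$$

Lattice-like graphs have polynomial growth. On large graphs of this kind, the sign rule is thus within a constant factor of the best centralized fixed design with the same asymmetry. The factor depends only on $C_0$ and $\Delta$.

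## V. Conclusions and future work

We showed that agents who slightly favor their larger neighbors reach consensus at a size-independent rate on every bounded-degree class of connected graphs with subexponential growth. On classes closed under connected subgraphs, the growth rate is the exact threshold for the weight ratio, both for this rule and for fixed designs. On lattice-like graphs the rule matches the best fixed design up to a constant factor.

The proofs use that the graph and the update law do not change with time, and we do not know what holds for switching topologies. The constants have not been optimized. It is also open whether the rate of the sign rule on a lattice equals that of the design in [9], and what the exact characterization is for classes that are not closed under subgraphs.

## References

[1] J. N. Tsitsiklis, *Problems in decentralized decision making and computation*, Ph.D. thesis, MIT, 1984.

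[2] R. Olfati-Saber, J. A. Fax and R. M. Murray, "Consensus and cooperation in networked multi-agent systems," *Proc. IEEE*, vol. 95, 2007.

[3] L. Xiao and S. Boyd, "Fast linear iterations for distributed averaging," *Systems Control Lett.*, vol. 53, 2004.

[4] E. Lovisari and S. Zampieri, "Performance metrics in the average consensus problem: a tutorial," *Annu. Rev. Control*, vol. 36, 2012.

[5] A. Olshevsky and J. N. Tsitsiklis, "A lower bound for distributed averaging algorithms on the line graph," *IEEE Trans. Automat. Control*, vol. 56, 2011.

[6] A. Olshevsky, "Linear time average consensus and distributed optimization on fixed graphs," *SIAM J. Control Optim.*, vol. 55, 2017.

[7] S. Olesker-Taylor and L. Zanetti, "Geometric bounds on the fastest mixing Markov chain," arXiv:2111.05816.

[8] J. Cortés, "Finite-time convergent gradient flows with applications to network consensus," *Automatica*, vol. 42, 2006.

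[9] H. Hao and P. Barooah, "Improving convergence rate of distributed consensus through asymmetric weights," arXiv:1203.2717.

[10] G. de Cooman, F. Hermans and E. Quaeghebeur, "Imprecise Markov chains and their limit behaviour," arXiv:0801.0980.

[11] P. J. Schweitzer and A. Federgruen, "Geometric convergence of value-iteration in multichain Markov decision problems," *Adv. Appl. Probab.*, vol. 11, 1979.

[12] S. Benachour and S. Dabuleanu, "Large time behavior for a viscous Hamilton–Jacobi equation with Neumann boundary condition," *J. Differential Equations*, vol. 216, 2005.

[13] S. Benachour, S. Dabuleanu-Hapca and P. Laurençot, "Decay estimates for a viscous Hamilton–Jacobi equation with homogeneous Dirichlet boundary conditions," *Asymptot. Anal.*, vol. 51, 2007.

[14] J. Dominguez-de-Tena and P. Souplet, "Global existence and asymptotic behavior for diffusive Hamilton–Jacobi equations with Neumann boundary conditions," arXiv:2409.07338.

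[15] Y. Azar, A. Z. Broder, A. R. Karlin, N. Linial and S. Phillips, "Biased random walks," *Combinatorica*, vol. 16, 1996.

[16] S. Olesker-Taylor, T. Sauerwald and J. Sylvester, "Time-biased random walks and robustness of expanders," arXiv:2412.13109.

[17] R. Lyons, "Random walks and percolation on trees," *Ann. Probab.*, vol. 18, 1990.

[18] P. Bénilan and M. G. Crandall, "Regularizing effects of homogeneous evolution equations," in *Contributions to Analysis and Geometry*, Johns Hopkins Univ. Press, 1981.

[19] P. Li and S.-T. Yau, "On the parabolic kernel of the Schrödinger operator," *Acta Math.*, vol. 156, 1986.

[20] T. Coulhon and L. Saloff-Coste, "Variétés riemanniennes isométriques à l'infini," *Rev. Mat. Iberoamericana*, vol. 11, 1995.

[21] T. Delmotte, "Parabolic Harnack inequality and estimates of Markov chains on graphs," *Rev. Mat. Iberoamericana*, vol. 15, 1999.

[22] G. F. Lawler and A. D. Sokal, "Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality," *Trans. Amer. Math. Soc.*, vol. 309, 1988.

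[23] N. Alon, "Eigenvalues and expanders," *Combinatorica*, vol. 6, 1986.

## Appendix

For a matrix $W$ reversible with respect to $\pi$, write $Q_{ij}=\pi_iW_{ij}$ and $Q(A,A^c)=\sum_{i\in A,\,j\notin A}Q_{ij}$. Its Dirichlet form is
$$
\mathcal E(g)=\sum_{\{i,j\}\in\mathbf E}Q_{ij}(g_i-g_j)^2=\langle g,(I-W)g\rangle_\pi.
$$
Using an indicator function in the Rayleigh quotient gives
$$
R(W)\le\frac{2Q(A,A^c)}{\pi(A)}\qquad\text{if }0<\pi(A)\le\tfrac12.\tag{12}
$$
On a tree, every stochastic matrix with positive edge weights is reversible, with $\pi_j/\pi_i=W_{ij}/W_{ji}$ across each edge.

### Proof of Proposition 1

On a straight horizontal stretch the rule gives the same two weights at every node. Suppose the weight on the right neighbor is at least that on the left neighbor. Otherwise use the mirror image of the example below.

Take the path formed by $(0,1)$ and the two arms $(t,0)$ and $(t,2)$, $0\le t\le\ell$. In each arm, $\pi$ is nondecreasing for $r\le t\le\ell-r$. The set $A$ of nodes of that arm with $t\ge r$ therefore has $Q(A,A^c)\le\pi(A)/(\ell-2r+1)$. One of these two sets has mass at most $1/2$, and (12) applies. ∎

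### Proof of Lemma 1

By homogeneity,
$$
z^s(k+1)=Tu-Tv,\qquad u=x(k+\tau),\quad v=(1-\theta_s)x(k),\quad u-v=z^s(k).\tag{13}
$$
For a monotone protocol, $u-v\le m\mathbf 1$ implies $Tu-Tv\le m\mathbf 1$. So $\max_iz^s_i(k)$ is nonincreasing for each $s$, and hence so is $\Psi$.

For the second claim, rescale so that $\Psi(k)=1$. Write $f=f(s)=m_s(k)$ and $f'=f'(s)=(2s-1)f^2$. Since $1/f\le\min(s,1-s)\le2/f$,
$$
f^2=|f'|+2\min(s,1-s)f^2\le|f'|+4f.\tag{14}
$$
Also $f(t)=1/t+1/(1-t)$, so for $|h|\le1/(2f)$,
$$
f(s+h)-f-hf'=\frac{h^2}{s^2(s+h)}+\frac{h^2}{(1-s)^2(1-s-h)}\le2h^2f^3.
$$

Let $l\in\{k,k+\tau\}$. Because $\Psi(l)\le1$,
$$
(1-\kappa)f+h\eta x_j(l)\le z^s_j(l)+h\eta x_j(l)=z_j^{s+h}(l)\le f(s+h).
$$
Thus $h(\eta x_j(l)-f')\le\kappa f+2h^2f^3$. Taking $h=\pm\sqrt\kappa/f$ gives
$$
|\eta x_j(l)-f'|\le3\sqrt\kappa\,f^2,\qquad l\in\{k,k+\tau\}.\tag{15}
$$
The increment $y=x_j(k+\tau)-x_j(k)$ therefore satisfies
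$$
y\le6\sqrt\kappa\,f^2/\eta=f^2/10.\tag{16}
$$

Suppose now that $x_j(k)\le b_s(k)/2$, that is, $\theta_sx_j(k)\le f/2$. Then $q=f-\theta_sx_j(k)$ satisfies $q\ge f/2$ and $q\ge\theta_s|x_j(k)|\ge\eta|x_j(k)|$. By (14) and (15),
$$
f^2\le9q+3\sqrt\kappa f^2.
$$
Since $\sqrt\kappa\le1/240$,
$$
y=z^s_j(k)-\theta_sx_j(k)\ge q-\kappa f\ge(1-2\kappa)q\ge\frac{(1-2\kappa)(1-3\sqrt\kappa)}9f^2>\frac{f^2}{10}.
$$
This contradicts (16). ∎

### Proof of Theorem 1

*Normalization.* The maximum $M(k)=\max_ix_i(k)$ is nonincreasing and is at least $\min_ix_i(0)$. Let $\bar x$ be its limit, and subtract $\bar x\mathbf 1$ from the trajectory. Since $Tx\ge W^ox$, the quantity $\pi^ox(k)$ is nondecreasing, and it is at most $M(k)$. Hence, for all $k$ and $o$,
$$
M(k)\ge0,\qquad\pi^ox(k)\le0,\qquad\|x(k)\|_\infty\le\operatorname{osc}x(0).\tag{17}
$$
In particular $\Psi(0)\le\frac12\operatorname{osc}x(0)$. We use (5) with $\tau=1$ and $\eta=\lambda/4$.

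*Step 1: no node is close to $b_s(k)$.* Fix $k$, $s\in(0,1)$ and $o$. Write $\theta=\theta_s\le\lambda/2$, $b=b_s(k)\ge0$ and $w=b\mathbf 1-x(k)$. From (6) and $Tx\ge W^ox$ we get
$$
W^ow\ge(1-\theta)w.
$$
So $(1-\theta)^{-t}w_{X_t}$ is a submartingale for the chain $X_t$ with transition matrix $W^o$.

Start the chain at $j$ and stop it at $\min(H,t)$. The contribution of the event $H>t$ tends to zero as $t\to\infty$, because $\Pr_j(H>t)\le(1-\lambda)^t/p$. Therefore
$$
w_j\le w_o\,e_j,\qquad e_j=\mathbb E_j\big[(1-\theta)^{-H}\big].
$$
Under $\pi^o$, the time $H$ is stochastically dominated by a geometric variable, so
$$
\pi^oe\le\sum_{t\ge0}\lambda\Big(\frac{1-\lambda}{1-\theta}\Big)^t=\frac{\lambda(1-\theta)}{\lambda-\theta}\le2.
$$
By (17), $b\le\pi^ow\le w_o\,\pi^oe$. Hence $w_o\ge b/2$. We have shown that
$$
x_o(k)\le b_s(k)/2\qquad\text{for all }o,\ k\text{ and }s\in(0,1).\tag{18}
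$$

Next choose $o$ with $x_o(k)\ge0$. Then $w_o\le b$, and $-x_j(k)\le w_j\le2b/p$ for every $j$. Combining this with (18) at $s=1/2$ gives
$$
\|x(k)\|_\infty\le\frac{2b_{1/2}(k)}p=\frac{64\,\Psi(k)}{3\lambda p}.\tag{19}
$$

*Step 2: $\Psi$ contracts.* Suppose $\Psi(k+1)>(1-\kappa/2)\Psi(k)$. Then $\Psi(k)\ge\Psi(k+1)>0$, and the maximum defining $\Psi(k+1)$ is attained at some $s\in(0,1)$ and some node $j$. With $m=m_s(k)$,
$$
z^s_j(k+1)>(1-\kappa/2)m.
$$
The map $2T-I$ is a monotone protocol. Applying it to the vectors $u,v$ of (13) gives $2z^s(k+1)-z^s(k)\le m\mathbf 1$. Hence $z^s_j(k)>(1-\kappa)m$. Lemma 1 now gives $x_j(k)>b_s(k)/2$, contradicting (18).

Thus $\Psi(k+1)\le(1-\kappa/2)\Psi(k)$ for all $k$, where $\kappa/2=\lambda^2/115200\ge\lambda^2/340^2$. The theorem follows from (19). ∎

### Proof of Lemma 2

Write $\pi=\pi^o$ and let $A$ be a set with $o\notin A$. Let $A_0$ consist of the nodes of $A$ that have a neighbor outside $A$ and closer to $o$.

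A shortest path from $j\in A$ to $o$ first leaves $A$ from some node $v\in A_0$, and $\pi_j=\pi_v\gamma^{-d(v,j)}$. Hence
$$
\pi(A)\le Z\pi(A_0)\le(Z/c)\,Q(A,A^c).
$$
We now follow the usual Cheeger argument [22]. If $g_o=0$, apply this bound to the level sets of $g^2$ and integrate:
$$
\frac cZ\|g\|_\pi^2\le\sum_{\{i,j\}\in\mathbf E}Q_{ij}|g_i^2-g_j^2|\le\mathcal E(g)^{1/2}\Big(\sum_{\{i,j\}\in\mathbf E}Q_{ij}(g_i+g_j)^2\Big)^{1/2}\le\mathcal E(g)^{1/2}\|g\|_\pi.
$$
The last step uses $W^o_{ii}\ge1/2$. So $\mathcal E(g)\ge\lambda\|g\|_\pi^2$ whenever $g_o=0$.

The matrix $W^o$ is self-adjoint and positive semidefinite in $\ell^2(\pi)$. Its restriction to $\mathbf V\setminus\{o\}$ therefore has norm at most $1-\lambda$. Since $\pi_o\ge1/Z\ge\lambda$, for $k\ge1$ we obtain
$$
\Pr(H\ge k)\le(1-\pi_o)(1-\lambda)^{k-1}\le(1-\lambda)^k.
$$
Finally, for any $g$ we have $\operatorname{Var}_\pi g\le\|g-g_o\mathbf 1\|_\pi^2\le\mathcal E(g)/\lambda$. This gives $R(W^o)\ge\lambda$. ∎

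### Proof of Theorem 3

Statement 1 implies statements 2 and 3 by Theorem 2 and Lemma 2. For the converse, assume $\gamma\le\operatorname{gr}(\mathcal G)$.

*Step 1: $Z$ is unbounded on $\mathcal G$.* Suppose $Z\le Z_*$ on $\mathcal G$. For a node $i$ of any member, let
$$
t_n=\sum_{j:\,d(i,j)\ge n}\gamma^{-d(i,j)}.
$$
A shortest path from $i$ to any such $j$ crosses the sphere of radius $n$, so $t_n\le Z_*(t_n-t_{n+1})$. Hence $t_n\le Z_*(1-1/Z_*)^n$, and that sphere has at most $Z_*\gamma^n(1-1/Z_*)^n$ nodes. This gives $\operatorname{gr}(\mathcal G)\le\max\{1,\gamma(1-1/Z_*)\}<\gamma$, a contradiction.

In a rooted tree, let $A_v$ consist of $v$ and its descendants, and put
$$
Y_v=\sum_{u\in A_v}\gamma^{-d(v,u)}=1+\gamma^{-1}\sum_{u\text{ child of }v}Y_u.
$$
Breadth-first spanning trees preserve distances from the root. So $\mathcal G$ contains rooted trees with $Y_{\rm root}$ arbitrarily large. Fix an integer $K\ge2$.

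*Step 2: fixed designs are slow.* If no node of a tree has two children with $Y\ge K$, then
$$
\max_vY_v\le1+\gamma^{-1}\big(\max_vY_v+\Delta K\big),
$$
which bounds $Y_{\rm root}$. Hence some tree in $\mathcal G$ has two siblings $v,v'$ with $Y_v,Y_{v'}\ge K$.

Let $W$ be a fixed design on this tree with asymmetry at most $\gamma$. If an edge has weight zero, it does so in both directions, and $R(W)=0$. Otherwise $W$ is reversible and $\pi_u\ge\pi_v\gamma^{-d(v,u)}$. Then
$$
Q(A_v,A_v^c)\le\pi_v\le\pi(A_v)/K,
$$
and likewise for $v'$. The sets $A_v$ and $A_{v'}$ are disjoint, so (12) gives $R(W)\le2/K$. As $K$ is arbitrary, statement 3 fails.

*Step 3: a tree with a long stem.* Let $Y'_v$ be the part of $Y_v$ contributed by nodes at distance less than $2K$ from $v$. We claim that for every $L$ some rooted tree in $\mathcal G$ has a node $v$ of depth at least $L$ with $Y'_v\ge K$.

Suppose this fails for some $L$. For each node $v$ of depth at least $L$, one of the first $2K$ levels of $A_v$ contributes less than $1/2$ to $Y_v$. Splitting the sum at that level gives $Y_v\le K+\frac12\max_uY_u$, where $u$ ranges over nodes of depth at least $L$. So $Y_v\le2K$ for all these nodes, which again bounds $Y_{\rm root}$. This proves the claim.

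Only finitely many rooted trees have depth less than $2K$ and degrees at most $\Delta$. Hence there is one tree $A$, with root $v_0$ and $Y_{v_0}\ge K$, such that $A$ with a path $v_0,v_1,\dots,v_L$ attached belongs to $\mathcal G$ for every $L$.

*Step 4: a slow eigenvector of the sign rule.* Root this tree at $v_L$ and let $W=W^{v_L}$. Thus each node gives weight $c$ to its parent and $a$ to each child. An unnormalized reversible measure is $\pi_u=\gamma^{-d(v_0,u)}$ on $A$ and $\pi_{v_l}=\gamma^l$ on the path.

Let $1-\mu_0$ be the Perron eigenvalue of the restriction of $W$ to $A$. It does not depend on $L$, and $\mu_0>0$. The Rayleigh quotient of the indicator of $A$ gives $\mu_0\le c/K$. Choose $L\ge2$ with $\gamma^{L-1}\mu_0>c$.

For $\mu\in[0,\mu_0]$, define $\phi$ by
$$
\phi_{v_0}=-1,\qquad(W\phi)_u=(1-\mu)\phi_u\quad\text{for }u\ne v_L.\tag{20}
$$
The restriction of $W$ to $A\setminus\{v_0\}$ has spectral radius less than $1-\mu_0$. So the equations on that set have a unique solution, and it is nonpositive. The equations at $v_0,v_1,\dots$ then determine $\phi_{v_1},\phi_{v_2},\dots$ in turn. The vector $\phi$ depends continuously on $\mu$.

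Put $J_u=-\sum_{i\in A_u}\pi_i\phi_i$. Summing (20) over $A_u$ with weights $\pi$ gives, for a node $u$ with parent $u'$,
$$
c\,\pi_u(\phi_{u'}-\phi_u)=\mu J_u.\tag{21}
$$
We have $J_u\ge0$ on $A$ and $J_{v_0}\ge1$. Consider the continuous function $F(\mu)=\min_{0\le l\le L}J_{v_l}$.

At $\mu=0$ we have $\phi=-\mathbf 1$, so $F(0)>0$.

At $\mu=\mu_0$, uniqueness shows that $\phi$ is a multiple of the Perron vector on $A$. The equation at $v_0$ then gives $\phi_{v_1}=0$, and (21) gives $\phi_{v_2}=\mu_0J_{v_0}/(c\gamma)>0$. If $F(\mu_0)>0$, then $\phi$ increases along the path by (21), and
$$
J_{v_L}\le J_{v_0}-\gamma^L\phi_{v_2}=J_{v_0}\big(1-\gamma^{L-1}\mu_0/c\big)<0.
$$
This is a contradiction, so $F(\mu_0)\le0$.

Hence $F(\mu)=0$ for some $\mu\in(0,\mu_0]$. For this $\mu$, every $J_u$ is nonnegative and $J_{v_n}=0$ for some $n\ge1$. Delete the nodes beyond $v_n$ and let $W'=W^{v_n}$ on the remaining tree.

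The equation $W'\phi=(1-\mu)\phi$ holds at every node other than $v_n$. It also holds at $v_n$, because the $\pi$-weighted sum of its residuals is $-\mu J_{v_n}=0$. By (21), $\phi$ is nondecreasing toward the root, so
$$
T\phi=W'\phi=(1-\mu)\phi.
$$
The vector $\phi$ is nonzero with $\pi$-mean zero, hence nonconstant. Therefore $R(T)\le\mu\le c/K$ on this tree. As $K$ is arbitrary, statement 2 fails. ∎

### Proof of Theorem 4

Fix $i$ and $k$, and let $F(u)=(T^ku)_i$. By (2), $F(u)$ is the maximum of $(W_k\cdots W_1u)_i$ over $W_1,\dots,W_k\in\mathcal W$. At $u=u(0)$ the maximum is attained by $\Phi(k)$. So $F$ is convex and row $i$ of $\Phi(k)$ is a subgradient of $F$ at $u(0)$. Almost surely it is the gradient.

The consensus value $G(u)=\lim_k(T^ku)_i$ is convex and order-preserving, and $G(u+\beta\mathbf 1)=G(u)+\beta$. Thus $\pi=\nabla G(u(0))$ exists almost surely and is a probability vector.

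On $[-1,2]^N$ we have $|F-G|\le\xi$, where $\xi=3\Lambda\rho^k$. Restrict $F$ and $G$ to a line in the $j$th coordinate direction, with the other coordinates in $[0,1]$. Their derivatives are nondecreasing and lie in $[0,1]$. For $0<h\le1$ and almost every $t\in[0,1]$, comparison of difference quotients gives
$$
G'(t-h)-2\xi/h\le F'(t)\le G'(t+h)+2\xi/h.
$$
Therefore
$$
\int_0^1|F'-G'|\,dt\le\int_0^1\big(G'(t+h)-G'(t-h)\big)\,dt+\frac{2\xi}h\le2h+\frac{2\xi}h.
$$
Taking $h=\sqrt\xi$ gives $\mathbb E|\Phi_{ij}(k)-\pi_j|\le4\sqrt\xi$ when $\xi\le1$. The same bound is trivial when $\xi>1$. Summing over $i,j$ proves the first claim. The second follows from Markov's inequality and the Borel–Cantelli lemma. ∎

### Proof of Lemma 3

We compare with the symmetric chain by a change of measure. A related comparison appears in [16]. For $W\in\mathcal W$, summing over $j\in\mathcal N_i\cup\{i\}$,
$$
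\sum_j\frac{P_{ij}^2}{W_{ij}}=1+\sum_j\frac{(P_{ij}-W_{ij})^2}{W_{ij}}\le1+\Delta a\varepsilon^2+2(\Delta a\varepsilon)^2\le e^{\varepsilon^2/2}.
$$
By the Cauchy–Schwarz inequality, $P\sqrt g\le e^{\varepsilon^2/4}\sqrt{Wg}$. Iterating, and using $k\varepsilon^2\le8$, we get
$$
P^k\sqrt g\le e^2\sqrt{W_k\cdots W_1g}.
$$
By (11) and doubling, $(P^k)_{oj}\ge1/(C|B(o,r)|)$ for $j\in B(o,r)$. Hence
$$
\operatorname{avg}_{B(o,r)}\sqrt g\le C\sqrt{(W_k\cdots W_1g)_o}.
$$
Markov's inequality completes the proof. ∎

### Proof of Lemma 4

We have $2\le\gamma^r\le e^2$, and doubling gives $|B(i,nr)|\le Cn^C|B(i,r)|$ for $n\ge1$. Therefore
$$
\sum_j\gamma^{-d(o,j)}\le\sum_{n\ge0}2^{-n}|B(o,(n+1)r)|\le C|B(o,r)|\le C\varepsilon^{-C}.
$$
This proves the bounds on $Z$ and on $\pi=\pi^o$.

For $g\in\mathbb R^N$ put
$$
\bar g_j=\operatorname{avg}_{B(j,r)}g,\qquad\Gamma_u=\sum_{v\in\mathcal N_u}(g_u-g_v)^2,\qquad E_j=\frac{r^2}{|B(j,r)|}\sum_{u\in B(j,4r)}\Gamma_u.
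$$
The Poincaré inequality on $B(j,2r)$ and doubling give
$$
\operatorname{avg}_{B(j,r)}(g-\bar g_j)^2\le CE_j,\qquad(\bar g_j-\bar g_{j'})^2\le CE_j\quad\text{if }d(j,j')\le r.
$$
For each $j$ fix a shortest path to $o$. Let $j_n$ be its node at distance $nr$ from $j$, for $0\le n\le d(j,o)/r$. By the triangle and Cauchy–Schwarz inequalities,
$$
\operatorname{avg}_{B(j,r)}(g-\bar g_o)^2\le C\sum_n(n+1)^2E_{j_n}.
$$

Multiply by $\pi_j$ and sum over $j$. Both $\pi_j$ and $|B(j,r)|$ change by bounded factors over distance $4r$. So the left side is at least $\operatorname{Var}_\pi(g)/C$.

On the right side, $\Gamma_u$ occurs in $E_{j_n}$ only if $d(u,j_n)\le4r$. In that case
$$
j\in B(u,(n+4)r),\qquad\pi_j\le C2^{-n}\pi_u,\qquad|B(j_n,r)|\ge|B(u,r)|/C.
$$
The total coefficient of $\Gamma_u$ is thus at most $Cr^2\pi_u\sum_n(n+4)^C2^{-n}\le Cr^2\pi_u$. Since $\sum_u\pi_u\Gamma_u\le2\mathcal E(g)/a$, we obtain $\operatorname{Var}_\pi g\le C\tau\,\mathcal E(g)$. The eigenvalues of $W^o$ are nonnegative, so $R(W^o)\ge1/(C\tau)$. ∎

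### Proof of Theorem 5

Normalize so that $\bar x=0$ and $\operatorname{osc}x(0)\le1$. Then (17) holds. We use (5) with $\tau=r^2$ and a constant $\eta$ chosen in Step 1.

*Step 1: most nodes of every ball are far from $b_s(k)$.* Fix $k$, $s\in(0,1)$ and $o$. Put $b=b_s(k)$ and $U=(W^o)^\tau$. Let $w$ be the positive part of $b\mathbf 1-x(k)$, and let $\bar w=\pi^ow$. By (17), $\bar w\ge b$.

Since $T^\tau x\ge Ux$, inequality (6) gives $U(b\mathbf 1-x(k))\ge(1-\theta_s)(b\mathbf 1-x(k))$. Hence $Uw\ge(1-\theta_s)w$. By Lemma 4, $U$ has spectral gap at least $1/C$, so
$$
\operatorname{Var}_{\pi^o}w\le C\langle w,(I-U)w\rangle_{\pi^o}\le2C\eta\,\big(\operatorname{Var}_{\pi^o}w+\bar w^2\big).
$$
For small $\eta$ this gives $\operatorname{Var}_{\pi^o}w\le C\eta\bar w^2$. By Chebyshev's inequality, $\pi^o\{j:w_j<\bar w/2\}\le C\eta$.

Using the lower bound on $\pi^o$ in Lemma 4, fix $\eta\le1/4$, depending only on $C_0$ and $\Delta$, so that
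$$
w_j\ge\bar w/2\qquad\text{for at least three quarters of the nodes }j\in B(o,r).\tag{22}
$$
If $b>0$, these nodes satisfy $x_j(k)\le b/2$.

*Step 2: $\Psi$ contracts.* Suppose $\Psi(k+2\tau)=(1-\sigma)\Psi(k)>0$, with the maximum attained at $s\in(0,1)$ and a node $o$. Put $m=m_s(k)$ and $g(l)=m\mathbf 1-z^s(l)$ for $l\ge k$. Then $g(l)\ge0$ and $g_o(k+2\tau)=\sigma m$. By (3) and (13), $g(l+1)=W_lg(l)$ with $W_l\in\mathcal W$.

By Lemma 3, each of the inequalities
$$
g_j(k)\le C\sigma m,\qquad g_j(k+\tau)\le C\sigma m
$$
holds on at least three quarters of $B(o,r)$. By (22), some node satisfies both of them and also $x_j(k)\le b_s(k)/2$. Lemma 1 then forces $C\sigma>\kappa$.

So $\Psi(k+2\tau)\le(1-1/C)\Psi(k)$ for every $k$, and
$$
\Psi(k)\le Ce^{-k/(C\tau)}.
$$

*Step 3: the states.* Inequality (6) with $s=1/2$ gives $M(k+\tau)\le(1-\eta)M(k)+4\Psi(k)$. Hence $M(k)\le Ce^{-k/(C\tau)}$ as well.

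For the lower bound, choose $o$ with $x_o(k+\tau)\ge0$. Apply Lemma 3 to $g=M(k)\mathbf 1-x(k)$ and the matrices $W(x(l))$, $k\le l<k+\tau$. It shows that $-x_j(k)\le CM(k)$ on at least three quarters of $B(o,r)$.

One of these nodes also satisfies (22) with $s=1/2$. So $\bar w\le2b_{1/2}(k)+CM(k)$. By (7), for every node $j$,
$$
-x_j(k)\le w_j\le\frac{\bar w}{\pi^o_j}\le CZ\gamma^D\big(\Psi(k)+M(k)\big).
$$
The theorem follows from $Z\le C\varepsilon^{-C}$, $\gamma^D\le e^{\varepsilon D}$ and $\tau\le4/\varepsilon^2$. ∎

### Proof of Proposition 2

We use a trace argument of Alon–Boppana type [23]. Let $S_{ij}=\sqrt{W_{ij}W_{ji}}$ and $\sigma=2\sqrt\gamma/(1+\gamma)$. The asymmetry bound gives $S_{ij}\ge\sigma(W_{ij}+W_{ji})/2$, so $\mathbf 1^{\mathsf T}S\mathbf 1\ge\sigma N$. For even $k$, the spectral theorem and Jensen's inequality give $\mathbf 1^{\mathsf T}S^k\mathbf 1\ge\sigma^kN$.

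Pair each closed walk with its reversal. The arithmetic–geometric mean inequality gives $\operatorname{tr}W^{2k}\ge\operatorname{tr}S^{2k}$. The matrix $S^k$ has at most $N\operatorname{vol}(k)$ nonzero entries, so by the Cauchy–Schwarz inequality,
$$
1+N(1-R(W))^{2k}\ \ge\ \operatorname{tr}W^{2k}\ \ge\ \sum_{i,j}\big((S^k)_{ij}\big)^2\ \ge\ \frac{\sigma^{2k}N}{\operatorname{vol}(k)}.
$$
Divide by $N$ and let $N\to\infty$. Then take $2k$th roots and let $k\to\infty$. This gives $\liminf(1-R(W))\ge\sigma$. Finally,
$$
1-\sigma=\frac{(\sqrt\gamma-1)^2}{1+\gamma}\le\frac{\varepsilon^2}8.\qquad∎
$$
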